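\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\cM}{{\cal M}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\PC}{\mathit{PC}}
\newcommand{\PFT}{\mathit{PFT}}

\title{The Price of Cost-Monotonicity in a Two-sided Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A broker buys items from $m$ single-item sellers and resells them, using a dominant-strategy incentive-compatible (DSIC) and individually rational mechanism. Chen, Li and Li bound her profit by the expected optimal profit of a production-cost market whose costs are the sellers' virtual costs. They also show that any \emph{cost-monotone} mechanism for that market can be used by the broker. We ask how much of their benchmark can be earned at all, and call the ratio between the benchmark and the optimal DSIC profit the \emph{price of cost-monotonicity}. The agents' types are independent and finitely supported.

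When lotteries are allowed, the price is unbounded already for two sellers and one additive buyer with correlated item values. If one seller's value is public and the other's has $K$ possible values, the supremum of the price is exactly $K$. When the benchmark and the broker are both restricted to deterministic mechanisms, the price is $O(m\log m)$ for any number of buyers with arbitrary monotone valuations, and it can be $\Omega(m/\log^2 m)$ with a single combinatorial buyer.
\end{abstract}

\section{Introduction}

A broker in a two-sided market faces two incentive problems at once. The buyers have private valuations over bundles, and each seller has a private value for her one item. Chen, Li and Li \cite{CLL19} separate the two problems as follows. Replace each seller's value by her virtual cost, and regard that number as a public cost of producing the item. The expected optimal profit of the resulting \emph{production-cost market} is an upper bound on the broker's profit. Conversely, a production-cost mechanism yields a DSIC mechanism for the broker, with the same expected profit, provided it is \emph{cost-monotone}: at every profile of buyers' reports, raising the cost of an item does not make its sale more likely.

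For additive buyers with independent item values, they exhibit a cost-monotone $8$-approximation. It is natural to hope that cost-monotonicity is a mild condition in general, because optimal production-cost mechanisms always satisfy it \emph{on average} over the buyers' types. In this paper we ask what it costs to satisfy the condition at every profile. The \emph{price of cost-monotonicity} of a market is the production-cost benchmark divided by the broker's optimal DSIC profit. No analysis that uses this benchmark can prove an approximation ratio smaller than the price.

\subsection{Main Results and Techniques}

Throughout, types are independent across agents and have finite supports, and mechanisms are individually rational. With one seller the price is $1$, since Myerson's auction \cite{Mye81} is cost-monotone. One more item, even a free one, makes it unbounded.

\smallskip
{\em Theorem \ref{thm:rand} (Informal). Suppose lotteries are allowed, one seller has $K$ possible values, and all other sellers' values are public. Then the price is at most $K$. It can be arbitrarily close to $K$ with two sellers and one additive buyer whose two values are correlated.}
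\smallskip

The upper bound comes from posting one price to the private seller. So in the worst case no DSIC mechanism improves on a posted price, even if it may buy items and discard them. The benchmark itself is earned by a mechanism that is DSIC for the buyers and Bayesian incentive-compatible (BIC) for the sellers. Hence strengthening the incentive constraint of \emph{one single-parameter agent} from BIC to DSIC can destroy all but an arbitrarily small fraction of the profit.

In our construction the broker screens the buyer by attaching to the free item a small probability of the costly item, which the buyer values below its cost. Each cost level calls for a different order of magnitude of this probability. Monotonicity forces all these magnitudes to be sold at the lowest cost, where they compete for a single unit of probability of the free item.

Without lotteries the price is bounded, and we determine it up to logarithmic factors.

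\smallskip
{\em Theorems \ref{thm:upper} and \ref{thm:lower} (Informal). Restrict both the benchmark and the broker to deterministic mechanisms. With $m\ge 2$ sellers and any number of buyers with arbitrary monotone valuations, the price is $O(m\log m)$. There are markets with one combinatorial buyer in which it is $\Omega(m/\log^2 m)$.}
\smallskip

The upper bound does not depend on the number of buyers, the sizes of the supports, or the range of the values. It is an existence result, and we make no claim about running time. The main observation is that a seller whose cost is improbably low matters only if her item is part of the sale. The broker can force all such items into every bundle, after which they behave much like one item. The remaining sellers receive posted prices, and one ``pivot'' seller determines the scale of those prices.

\subsection{Related Work}

\emph{Two-sided markets.} Virtual costs were used to maximize a broker's profit by Myerson and Satterthwaite \cite{MS83}. For one buyer and many sellers, Jain and Wilkens \cite{JW12} reduce the problem to pricing at virtual costs, subject to a monotonicity condition for the sellers, and show that optimal pricing is monotone. This holds on average over the buyer's type (see Lemma \ref{lem:easy}), and Theorem \ref{thm:rand} shows that it cannot be had type by type. The closest work to ours is \cite{CLL19}, whose result implies a price of at most $8$ for additive buyers with independent item values. Cai and Zhao \cite{CZ19} give constant approximations for a producer with private costs and commitment power, also under independent item values. We know of no earlier lower bound on the price, and of no bound polynomial in $m$ for general valuations.

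\emph{Bayesian versus dominant-strategy incentives.} The two notions are equivalent when all agents have independent one-dimensional linear types \cite{MV10,GGKMS13}, and Whitmeyer \cite{Whi26} characterizes the finite utility domains on which the equivalence always holds. Yao \cite{Yao17} proves a strict revenue gap in multi-item auctions. The gap in Theorem \ref{thm:rand} is unbounded, and the multi-dimensional agent has dominant strategies on both sides of the comparison. Lower bounds for black-box reductions \cite{CIL12,BHL26} concern algorithms with limited access to an allocation rule. Ours do not limit computation or access to the distributions.

\emph{Correlated values.} Types at rapidly increasing scales, with probabilities inversely proportional to the scales, were used by Briest et al.\ \cite{BCKW15} and Hart and Nisan \cite{HN19} to separate simple mechanisms from optimal ones. Both of our lower bounds borrow this device. Monotonicity in the \emph{buyer's} values is a different requirement, studied in \cite{HR15,BHN22}. The first step of our upper bound is a core--tail split in the spirit of \cite{LY13}, combined with the observation of \cite{CLL19} that a median fee falls no faster than a cost rises.

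\section{Preliminaries}

There is a set $N$ of buyers and a set $M$ of $m$ sellers. Seller $j$ owns item $j$ and has value $s_j\ge0$ for it. Buyer $i$ has a monotone valuation $v_i:2^M\to\mathbb{R}_{\ge0}$ with $v_i(\emptyset)=0$. The agents' types are drawn independently from known distributions with finite supports, and reports lie in these supports. Utilities are quasi-linear.

A mechanism chooses, possibly at random, which items to buy and which disjoint sets of them to give to the buyers. It also sets nonnegative payments from the buyers and to the sellers. It may buy an item and not resell it. It is DSIC if truthful reporting maximizes each agent's expected utility for all reports of the others, and individually rational (IR) if that utility is always nonnegative. Here the expectation is only over the mechanism's randomness. Let $\PFT$ denote expected profit, and let $\OPT$ be the optimal profit of a DSIC and IR mechanism.

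In a production-cost market there are no sellers, and selling item $j$ costs the broker a public amount $c_j$. We write $c(S)=\sum_{j\in S}c_j$. Let $\OPT(c)$ be the optimal profit of a DSIC and IR mechanism in this market.

Suppose seller $j$ has support $s^1<\dots<s^K$, and let $F^k=\Pr[s_j\le s^k]$ and $F^0=0$. Take the lower convex envelope of the points $(0,0)$ and $(F^k,s^kF^k)$, and let $c_j(q)$ be its left derivative at $q\in(0,1]$. This is a nonnegative, non-decreasing step function. Its value on $(F^{k-1},F^k]$ is the (ironed) \emph{virtual cost} of $s^k$. The vector $c$ of virtual costs is thus distributed as $c(q)=(c_j(q_j))_{j\in M}$, where the vector $q$ of \emph{quantiles} is uniform in $(0,1]^m$.

\begin{definition}
The \emph{production-cost benchmark} is $\PC=\bE_c[\OPT(c)]$, and the \emph{price of cost-monotonicity} is $\PC/\OPT$. Restricting all mechanisms to be deterministic defines $\OPT^d$, $\OPT^d(c)$, $\PC^d$ and the \emph{deterministic price} $\PC^d/\OPT^d$.
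\end{definition}

A family $(\cM_q)_{q\in(0,1]^m}$ of DSIC and IR mechanisms for the buyers is \emph{cost-monotone} if, for every profile $v$ and item $j$, the probability that $\cM_q$ sells $j$ is non-increasing in $q_j$. Its profit is the average over $q$ of the profit of $\cM_q$ under costs $c(q)$. The next lemma is the reduction of \cite{CLL19}, in the form that we need.

\begin{lemma}\label{lem:red}
(a) In a DSIC and IR mechanism, the probability $X_j$ of buying item $j$ is non-increasing in $s_j$ for all reports of the others, and the expected payment to seller $j$ is at least $\bE[c_jX_j]$. Consequently $\OPT\le\PC$ and $\OPT^d\le\PC^d$.

(b) The profit of a cost-monotone family is at most $\OPT$. If its members are deterministic, its profit is at most $\OPT^d$.
\end{lemma}

\begin{proof}
Fix the others' reports, let $X^k$ be the value of $X_j$ at $s^k$, and put $X^{K+1}=0$. By the standard single-parameter argument \cite{Mye81}, truthful IR payments exist if and only if $X^k$ is non-increasing, and the least such payment at $s^k$ is
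\begin{equation}\label{eq:pay}
s^kX^k+\sum_{l>k}(s^l-s^{l-1})X^l .
\end{equation}
Its expectation is $\sum_k(X^k-X^{k+1})s^kF^k\ge\bE[c_jX_j]$, with equality if $X_j$ depends on $s_j$ only through $c_j$. Fixing the sellers' reports leaves a DSIC and IR mechanism for the buyers, so (a) follows.

For (b), draw independent uniform $U_j\in(0,1]$. If seller $j$ reports a value with virtual cost $\gamma$, set $q_j=\Pr[c_j<\gamma]+U_j\Pr[c_j=\gamma]$. Run $\cM_q$, buy exactly the items sold, and pay according to \eqref{eq:pay}. For each fixed $U$ this mechanism is DSIC and IR. Its average profit over $U$ is the profit of the family, so some fixed $U$ does at least as well.
\end{proof}

\section{The Price of Cost-Monotonicity with Lotteries}

We begin with two simple facts about the benchmark. The second is essentially in \cite{JW12}.

\begin{lemma}\label{lem:easy}
(a) If seller $j$ has $K_j$ possible values, then $\PC\le(\prod_jK_j)\,\OPT$.

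(b) There is an IR mechanism with profit $\PC$ that is DSIC for the buyers and BIC for the sellers.
\end{lemma}

\begin{proof}
Fix a possible cost vector $c^0$. Run an optimal mechanism for $c^0$ if $c\le c^0$ coordinatewise, and sell nothing otherwise. This family is cost-monotone and earns at least $\Pr[c=c^0]\,\OPT(c^0)$. Summing over $c^0$ proves (a).

For (b), run an optimal mechanism for each $c$, and let $\bar X_j(c)$ be the probability of selling $j$, averaged over $v$. If $c$ and $c'$ differ only at $j$, adding the two optimality inequalities gives $(c_j-c'_j)(\bar X_j(c)-\bar X_j(c'))\le0$. Pay the sellers by \eqref{eq:pay}, with $\bar X_j$ in place of $X_j$ inside the sum.
\end{proof}

\noindent{\bf The market.}
Fix integers $K,J\ge2$ and reals $\rho\in(1,2]$ and $L\ge2$. Let $Q$ be large. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $Q\to\infty$ with $K,J,\rho,L$ fixed.

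There are two items and one additive buyer. Her types $1,\dots,KJ$ form $K$ \emph{blocks}, where type $t=(k-1)J+r$ with $1\le r\le J$ is the $r$-th type of block $k$. Put
\[
\tau_t=Q^{3t},\qquad \eta_t=\rho^{-r}Q^{k-K},\qquad D_t=\tau_t/\eta_t,\qquad \Gamma=Q^{3KJ+K}.
\]
Type $t$ values item 1 at $\Gamma-D_t$ and item 2 at $\tau_t$, and has probability $L^{-k}/\tau_t$. Note that $D_t=o(\Gamma)$. The remaining probability, which is at least $1/2$, goes to a type $0$ with values $(\Gamma,0)$.

Let $\delta_k=D_{(k-1)J+1}/Q$. From one type to the next, $D_t$ grows by a factor $\rho Q^3$ within a block and by $\rho^{1-J}Q^2$ between blocks. So for large $Q$ and every $t$ in block $k$,
\begin{equation}\label{eq:delta}
\delta_k\le D_t/Q,\qquad\text{and}\qquad \delta_l\ge D_t\ \text{ for all } l>k .
\end{equation}
Seller 2 has value $0$. Seller 1 is at \emph{level} $l\in\{1,\dots,K\}$ with probability $L^l/Z$, where $Z=\sum_{l=1}^K L^l$. Her value at level $l$ is the average of $\Gamma+\delta_1,\dots,\Gamma+\delta_l$ with weights $L,\dots,L^l$. These values increase with $l$, and her virtual cost at level $l$ is $\Gamma+\delta_l$.

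\begin{lemma}\label{lem:bench}
In this market, $\PC\ge \frac{K}{\rho}\cdot\frac{(\rho-1)J}{Z}-o(1)$.
\end{lemma}

\begin{proof}
At level $k$, offer one option for each $u$ in block $k$. It gives item 2 surely and item 1 with probability $\eta_u/\rho$, at price $\Gamma\eta_u/\rho+(1-1/\rho)\tau_u$. By \eqref{eq:delta}, its price exceeds its cost by $(1-1/\rho-o(1))\tau_u>0$. A type $t$ in block $k$ gets utility
\[
\tau_t\Big(1-\frac{\eta_u}{\rho\,\eta_t}\Big)-\Big(1-\frac1\rho\Big)\tau_u
\]
from option $u$. This is zero for $u=t$. It is negative for $u<t$ because $\eta_u\ge\rho\eta_t$, and negative for $u>t$ because $\tau_u\ge Q^3\tau_t$. So we may let each type of block $k$ take her own option, and the other types cause no loss. The profit at level $k$ is at least $L^{-k}J(1-1/\rho-o(1))$. Averaging over the levels proves the lemma.
\end{proof}

\begin{lemma}\label{lem:opt}
In this market, $\OPT\le 1+\frac{L}{L-1}\cdot\frac{(\rho-1)J}{Z}+o(1)$.
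\end{lemma}

\begin{proof}
Take a DSIC and IR mechanism with nonnegative profit. At a given level, suppose type $t$ receives item 1 with probability $x_t$, receives item 2 with probability $z_t$, and pays $\Gamma x_t+\hat p_t$. Let $X_t\ge x_t$ be the probability that the broker buys item 1. For $t\ge1$ put $y_t=x_t/\eta_t$. By Lemma \ref{lem:red}(a),
\begin{equation}\label{eq:virt}
0\le \PFT\le\bE_{t,l}\big[\hat p_t-\delta_lx_t-\Gamma(X_t-x_t)\big].
\end{equation}

\emph{Step 1: waste and subsidies are negligible.}
IR gives $\hat p_0\le0$ and, for $t\ge1$,
\begin{equation}\label{eq:ir}
\hat p_t/\tau_t\le z_t-y_t .
\end{equation}
Hence $\bE[\hat p_t^{\,+}]\le J$, and \eqref{eq:virt} gives $\bE[(-\hat p_t)^+]+\Gamma\,\bE[X_t-x_t]\le J$. Every level has probability bounded away from zero. So at every level $\hat p_0\ge-O(1)$, and for $t\ge1$,
\begin{equation}\label{eq:waste}
(X_t-x_t)/\eta_t=O(D_t/\Gamma)=o(1).
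\end{equation}
Type $0$ gets utility $-\hat p_t$ by reporting $t$, so $\hat p_t\ge\hat p_0$. Thus $\hat p_t/\tau_t\ge-o(1)$, and $y_t\le1+o(1)$ by \eqref{eq:ir}. For $1\le u<t$, type $t$ does not prefer to report $u$. Since $\hat p_u\le\tau_u=o(\tau_t)$, this gives
\begin{equation}\label{eq:ic}
\hat p_t/\tau_t\le z_t-y_t-z_u+\frac{\eta_u}{\eta_t}\,y_u+o(1).
\end{equation}

\emph{Step 2: the blocks share one unit of probability.}
Consider level $1$. Let $\zeta_k$ be the largest $z_t$ in blocks $1,\dots,k$, let $\zeta_0=0$, and let $\Delta_k=\zeta_k-\zeta_{k-1}$. Then $\Delta_k\ge0$ and $\sum_k\Delta_k\le1$.

Let $t$ be in block $k$. If $k>1$, apply \eqref{eq:ic} to a type $u$ in an earlier block that attains $\zeta_{k-1}$, and note that $\eta_u/\eta_t=o(1)$. If $k=1$, apply \eqref{eq:ir}. In both cases
\begin{equation}\label{eq:budget}
y_t\le\Delta_k+o(1).
\end{equation}
By Lemma \ref{lem:red}(a), $X_t$ is largest at level $1$. Together with \eqref{eq:waste}, this shows that \eqref{eq:budget} holds at \emph{every} level, with the same $\Delta_k$.

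\emph{Step 3: the profit from a block.}
Fix a level $l$ and a block $k$. Add \eqref{eq:ir} for the first type of the block and \eqref{eq:ic} with $u=t-1$ for the others. The $z$'s telescope, so, summing over the block,
\[
\sum_t\frac{\hat p_t-\delta_lx_t}{\tau_t}\le1+\sum_t\Big(\rho-1-\frac{\delta_l}{D_t}\Big)y_t+o(1).
\]
If $l>k$, this is at most $1+o(1)$, by \eqref{eq:delta} and $\rho\le2$. If $l\le k$, it is at most $1+(\rho-1)J\Delta_k+o(1)$, by \eqref{eq:budget}. Since $\Pr[l\le k]\le\frac{L}{L-1}L^k/Z$, Inequality \eqref{eq:virt} yields
\[
\PFT\le\sum_kL^{-k}+\frac{L}{L-1}\cdot\frac{(\rho-1)J}{Z}\sum_k\Delta_k+o(1).
\]
Both sums are at most $1$.
\end{proof}

These lemmas give our first main result.

\begin{theorem}\label{thm:rand}
If one seller has $K\ge2$ possible values and the other sellers' values are public, then $\PC\le K\cdot\OPT$. For every $\varepsilon>0$ there is such a market, with two sellers and one additive buyer with correlated item values, in which $\OPT>0$ and $\PC\ge(K-\varepsilon)\,\OPT$.
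\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{lem:easy}(a), which also gives $\OPT>0$ whenever $\PC>0$. Choose $\rho$ and $L$ with $\frac{K}{\rho}\cdot\frac{L-1}{L}>K-\varepsilon$. As $Z$ does not depend on $J$ or $Q$, Lemmas \ref{lem:bench} and \ref{lem:opt} give the lower bound once $J$, and then $Q$, are large enough.
\end{proof}

\section{The Price of Cost-Monotonicity for Deterministic Mechanisms}

\subsection{From Deterministic Mechanisms to Price Lists}

A \emph{price list} assigns a price in $[0,\infty]$ to each \emph{entry} $(i,S)$, where $i$ is a buyer and $S$ is a nonempty set of items. The buyers are visited in a fixed order. A buyer \emph{can afford} a set if her value for it is at least its price. The first buyer who can afford some set buys one that maximizes her utility, with ties broken by a fixed order on sets, and the market then closes. This mechanism is deterministic, DSIC and IR.

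We write $S$ for the set sold and $p$ for its price. Any expression in $S$ and $p$ counts as $0$ when there is no sale. We use two properties of lists.

\begin{itemize}
\item[(L1)] \emph{If some entries are deleted, every sale of a surviving entry still takes place.} Hence the optimal profit of a list under costs $c$ is
\[
G(c)=\sup_{\text{lists}}\ \bE_v\big[(p-c(S))^+\big].
\]
This function is non-increasing in $c$, and we allow $c_j=\infty$ in it.

\item[(L2)] \emph{A family of lists is cost-monotone if raising any $c_j$ weakly raises the prices of sets containing $j$ and weakly lowers all other prices.} Indeed, suppose buyer $i$ buys $S\ni j$ at the higher cost. At the lower cost, earlier buyers can afford only sets containing $j$. If $i$ is reached, she can still afford $S$ and still ranks it above every set avoiding $j$.
\end{itemize}

Let $w=w(v,c)=\max_{i\in N}\max_{S\subseteq M}(v_i(S)-c(S))\ge0$.

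\begin{lemma}\label{lem:lists}
$\PC^d\le2\,\bE_c[G(c)]+2m\,\OPT^d$.
\end{lemma}

\begin{proof}
Let $e(c)$ be the largest number with $\Pr_v[w\ge e(c)]\ge1/2$, so that $\Pr_v[w>e(c)]<1/2$. The list with prices $c(S)+e(c)$ earns at least $e(c)/2$. Raising $c_j$ by $\delta$ lowers $w$, and hence $e(c)$, by an amount in $[0,\delta]$. By (L2) and Lemma \ref{lem:red}(b), $\bE[e(c)]\le2\OPT^d$. It remains to prove $\OPT^d(c)\le m\,e(c)+2G(c)$.

Take a deterministic DSIC and IR mechanism for $c$. Let buyer $i$'s \emph{margin} $\pi_i$ be her payment minus the cost of her set. At most $m$ buyers have a positive margin, so margins of at most $e(c)$ contribute at most $m\,e(c)$.

For each $i$, choose $v_{-i}$ to maximize $\bE_{v_i}[\pi_i\,\bI[\pi_i>e(c)]]$, and call the maximum $r_i$. At this $v_{-i}$, buyer $i$ faces a menu of sets and prices. Put the entries with margin above $e(c)$ on a list, and multiply their margins by $1-\varepsilon$, where $\varepsilon>0$ is so small that they stay above $e(c)$. A type who chose one of these entries can still afford it, and now strictly prefers it to all entries with a smaller margin. Nobody buys unless $w>e(c)$. So each buyer is reached with probability at least $1/2$, independently of her own type. Thus $G(c)\ge\frac{1-\varepsilon}{2}\sum_ir_i$, and we let $\varepsilon\to0$.
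\end{proof}

The broker can also compete with any uniform markup that depends on only one seller's cost.

\begin{lemma}\label{lem:fee}
For every seller $j$ and function $\mu\ge0$, we have $\bE_{v,c}\big[\mu(c_j)\,\bI[w\ge\mu(c_j)]\big]\le2\OPT^d$.
\end{lemma}

\begin{proof}
Let $w_0$ be the maximum of $v_i(S)-c(S)$ over $i$ and $S\not\ni j$. Let $w_1$ be the maximum of $v_i(S)-c(S\setminus\{j\})$ over $i$ and $S\ni j$. Both are independent of $c_j$, and $w=\max\{w_0,w_1-c_j\}$. The expectation is therefore at most
\[
\max_{a\ge0}\,a\Pr[w_0\ge a]+\bE_{c_j}\Big[\max_{\theta}\,(\theta-c_j)\Pr[w_1\ge\theta]\Big].
\]
The first term is earned by offering the sets avoiding $j$ at prices $c(S)+a$. The second is earned by offering the sets containing $j$ at prices $c(S\setminus\{j\})+\theta(c_j)$. Here $\theta(c_j)$ is a maximizer chosen from the support of $w_1$, or $\infty$ for no sale. The probability $\Pr[w_1\ge\theta]$ is strictly decreasing over these choices, so $\theta(c_j)$ is non-decreasing. Both families are cost-monotone by (L2).
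\end{proof}

\subsection{A Cost-Monotone Mechanism with Forced Items}

\begin{definition}
A \emph{screen} divides each seller's quantiles $(0,1]$ into three consecutive intervals, possibly empty. From left to right they are called \emph{forced}, \emph{optional} and \emph{excluded}. It also fixes a number $\bar c_j$ for each seller $j$, with $\bar c_j\ge c_j(q_j)$ on the first two intervals.
\end{definition}

Fix a screen. At $q$, let $R$ and $A$ be the sets of forced and optional sellers, and put
\[
C=c(R),\qquad \phi=\min_{j\in R}(\bar c_j-c_j),
\]
with $\phi=\infty$ if $R=\emptyset$. A nonempty set $S$ is \emph{admissible} if $R\subseteq S\subseteq R\cup A$. The \emph{net price} of an admissible set with price $p$ is $y=p-\bar c(S\setminus R)$, so its sale earns at least $y-C$. Define
\[
H(q)=\sup\ \bE_v\big[\min\{\phi,(y-C)^+\}\big],
\]
where the supremum is over lists that offer only admissible sets.

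\begin{lemma}\label{lem:screen}
For every screen, $\bE_q[H(q)]\le64\,\OPT^d$.
\end{lemma}

\begin{proof}
For each $\sigma\in\{0,1\}$ we construct a cost-monotone family of lists on admissible sets.

\emph{The lists.} If $R=\emptyset$, use a list that depends only on $A$, has nonnegative net prices, and has expected net price at least $H(q)/2$.

Suppose $R\ne\emptyset$. Let $h$ be the largest number of the form $2^\sigma4^a$, $a\in\mathbb{Z}$, that is strictly below $\phi$. If $\phi=0$, let $h=0$. Define
\[
g(x)=\sup\ \bE_v\big[\min\{h,(y-x)^+\}\big],
\]
again over lists on admissible sets. The function $g$ depends only on $(R,A,h)$. It is non-increasing and $1$-Lipschitz, and it vanishes for large $x$.

For an integer $k$ with $2^{-k}$ in the range of $g$, let $x_k$ be the largest solution of $g(x)=2^{-k}$. Fix a list $P_k$, depending only on $(R,A,h,k)$, that attains at least $\frac34\,2^{-k}$ in the supremum defining $g(x_k)$. By (L1) we may assume that all its net prices exceed $x_k$. Let $P_\infty$ be the empty list, and let $x_\infty=\infty$.

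Choose $k$ with $2^{-k}\le g(C)<2^{1-k}$, or $k=\infty$ if $g(C)=0$. Then $C\le x_k$. Define the \emph{cap}
\[
\theta=\min\{x_{k+1},\ C+\phi-h\}.
\]
The list at $q$ offers every admissible set to every buyer. The net price of an entry is the smaller of $\theta$ and its net price in $P_k$. Whether or not $R$ is empty, all net prices are at least $C$, so no sale loses money.

\emph{Profit.} The case $R=\emptyset$ is immediate, and $H(q)=0$ if $\phi=0$. Otherwise one of the two values of $\sigma$ gives $2h<\phi\le4h$. Consider that value. Then $H(q)\le4g(C)$, so we may assume $k<\infty$.

If $P_k$ sells at net price $y$, the capped list sells at net price at least $\min\{y,\theta\}$. This is because a sale still occurs, and it can move only to an entry whose net price was lowered to $\theta$. The profit is then at least
\[
\min\{y-x_k,\ x_{k+1}-x_k,\ h\}\ \ge\ \min\{h,y-x_k\}-\min\{h,(y-x_{k+1})^+\}.
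\]
In expectation this is at least $\frac34\,2^{-k}-2^{-k-1}\ge g(C)/8\ge H(q)/32$. So one of the two families earns at least $\bE[H]/64$.

\emph{Cost-monotonicity.} Let $q'$ be obtained from $q$ by raising $q_j$, and mark quantities at $q'$ by primes. Suppose buyer $i$ buys $S\ni j$ at $q'$. Then $j$ is not excluded at $q'$. If $j$ is optional at both points, the two lists are identical.

Otherwise $j$ is forced at $q$. Then every sale at $q$ includes $j$, and $S$ is admissible at $q$. So it suffices to show that $i$ can afford $S$ at $q$. Put $\nu=v_i(S)-\bar c(S\setminus R)$, and note that $\nu\ge\theta$ is enough.

If $j$ is optional at $q'$, net prices there are at least $c(R\setminus\{j\})$. Hence $\nu\ge c(R\setminus\{j\})+\bar c_j\ge C+\phi\ge\theta$.

If $j$ is forced at $q'$, then $(R',A')=(R,A)$, $C'\ge C$, $\phi'\le\phi$ and $C'+\phi'\ge C+\phi$. There are two cases.
\begin{itemize}
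\item Suppose $h'<h$. Then $\phi'\le h$, so $\nu\ge C'\ge C+\phi-h\ge\theta$.
\item Suppose $h'=h$. Then $g$ is unchanged, so $k'\ge k$ and $\theta'\ge\theta$. If $k'=k$, no price at $q$ exceeds the corresponding price at $q'$. If $k'>k$, then $\nu\ge\min\{x_{k'},\theta'\}\ge\theta$.
\end{itemize}
Thus both families are cost-monotone, and Lemma \ref{lem:red}(b) completes the proof.
\end{proof}

\subsection{Bounding the Benchmark}

\begin{lemma}\label{lem:cover}
$\bE_c[G(c)]\le O(m\log(2m))\,\OPT^d$.
\end{lemma}

\begin{proof}
Write $\bar G=\bE_c[G(c)]$. For each possible $c$, fix a list whose prices cover costs and whose profit is at least $\frac78G(c)$. Draw $q$ and $v$, and run the list for $c(q)$. Let $\pi=p-c(S)$, so that $\bE[\pi]\ge\frac78\bar G$. We consider only sales with $\pi>0$. Set
\[
\alpha=\frac1{8m},\qquad\alpha_0=\frac{\alpha}{16m},\qquad\Lambda=64m^2,\qquad b_j=c_j(\alpha),\qquad d_j=|c_j-b_j|.
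\]
Since $G$ is non-increasing and $\Pr[c_j\le b_j]\ge\alpha$,
\begin{equation}\label{eq:G}
\bE[G(\infty,c_{-j})]\le\bar G,\qquad\bE[G(b_j,c_{-j})]\le\bar G/\alpha .
\end{equation}

For each seller $j$ we set aside four kinds of sales. For the first three, we fix $q$, evaluate the list for $c(q)$ at a modified cost of item $j$, apply (L1), and then average using \eqref{eq:G}.
\begin{enumerate}
\item \emph{$q_j\le\alpha$ and $j\notin S$.} The margin is unchanged if $c_j$ becomes $\infty$. These sales contribute at most $\alpha\bar G$.
\item \emph{$q_j\le\alpha_0$ and $\pi>2d_j$.} At least half of the margin remains if $c_j$ rises to $b_j$. These sales contribute at most $2\alpha_0\bar G/\alpha$.
\item \emph{$q_j>\alpha$, $j\in S$ and $d_j\ge\Lambda\pi$.} The margin becomes at least $\Lambda\pi$ if $c_j$ falls to $b_j$. These sales contribute at most $\bar G/(\Lambda\alpha)$.
\item \emph{$d_j/\Lambda<\pi<4md_j$.} Here $\pi\in[\mu,2\mu)$ for one of the $O(\log(2m))$ functions $\mu=2^rd_j/\Lambda$ of $c_j$, where $0\le r<\log_2(4m\Lambda)$. Since $w\ge\pi$, Lemma \ref{lem:fee} bounds the contribution by $O(\log(2m))\,\OPT^d$.
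\end{enumerate}
Summed over $j$, each of the first three kinds contributes at most $\bar G/8$. Call a sale \emph{good} if it is not set aside for any $j$. Then
\begin{equation}\label{eq:good}
\bar G/2\le O(m\log(2m))\,\OPT^d+\bE\big[\pi\,\bI[\text{good}]\big].
\end{equation}

We cover the good sales by screens. For $\rho\ge0$, the \emph{$\rho$-rule} for seller $i$ sets $\bar c_i=b_i+\rho$ and makes her optional if $q_i>\alpha_0$ and $d_i\le\rho$. These quantiles form an interval containing $\alpha$. She is forced below that interval and excluded above it.

Screen $0$ applies the $0$-rule to every seller. For a \emph{pivot} $j$ and $t\in(\alpha_0,1]$, screen $(j,t)$ makes $j$ optional on $(0,t]$ and excluded above $t$, with $\bar c_j=c_j(t)$. It applies the $\rho$-rule with $\rho=|c_j(t)-b_j|$ to all other sellers. Let $H_0$ and $H_{j,t}$ be the functions $H$ of these screens.

Consider a good sale. Call seller $i$ \emph{near} if $q_i>\alpha_0$ and $d_i\le\pi/(4m)$. Assign the sale to screen $(j,q_j)$, where $j$ is a near seller with the largest $d_j$, or to screen $0$ if nobody is near. In the assigned screen, $\rho\le\pi/(4m)$, and the optional sellers at $q$ are exactly the near ones.

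Let $i$ be a seller who is not near. If $q_i\le\alpha_0$, then $d_i\ge\pi/2$, as the sale is not of kind 2. If $q_i>\alpha_0$, then $d_i\ge\Lambda\pi$, as it is not of kind 4. Now there are two possibilities.
\begin{itemize}
\item If $q_i>\alpha$, then $i$ is excluded. Also $i\notin S$, as the sale is not of kind 3.
\item If $q_i\le\alpha$, then $i$ is forced and $\bar c_i-c_i\ge d_i\ge\pi/2$. Also $i\in S$, as the sale is not of kind 1.
\end{itemize}
So $S$ is admissible and $\phi\ge\pi/2$. Each optional seller $i$ has $\bar c_i-c_i\le2\rho$, so $y-C\ge\pi-2m\rho\ge\pi/2$.

Fix $q$ and a screen, and delete the inadmissible entries from the list for $c(q)$. By (L1), the good sales assigned to that screen contribute at most $2H(q)$ in expectation over $v$. Therefore
\[
\bE\big[\pi\,\bI[\text{good}]\big]\le2\,\bE[H_0]+2\sum_{j\in M}\int_{\alpha_0}^1\bE_{q_{-j}}\big[H_{j,t}(t,q_{-j})\big]\,dt .
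\]
The function $H_{j,t}$ is nonnegative and does not depend on $q_j$ within $(0,t]$. By Lemma \ref{lem:screen}, the integrand is at most $64\,\OPT^d/t$. The right-hand side is thus at most $128\,(1+m\ln(128m^2))\,\OPT^d$, and \eqref{eq:good} proves the lemma.
\end{proof}

Lemmas \ref{lem:lists} and \ref{lem:cover} together give our second main result.

\begin{theorem}\label{thm:upper}
In every market with $m$ sellers and any number of buyers with monotone valuations, where the agents' types are independent and finitely supported,
\[
\PC^d\le O(m\log(2m))\cdot\OPT^d .
\]
\end{theorem}

The dependence on $m$ is optimal up to logarithmic factors. We prove this in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every sufficiently large $m$ there is a market with one buyer with monotone valuations and $m$ sellers, each with at most two possible values, in which $\PC^d/\OPT^d=\Omega(m/\log^2m)$.
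\end{theorem}

\section{Conclusion and Open Problems}

With lotteries and correlated item values, the production-cost benchmark can exceed the broker's DSIC profit by any factor, even with two items. Among deterministic mechanisms, the worst-case ratio is linear in the number of sellers up to logarithmic factors.

Three questions remain. The first is to close the gap between $m/\log^2m$ and $m\log m$. The second is whether a \emph{randomized} broker can compete substantially better with $\PC^d$, since Theorem \ref{thm:lower} restricts only deterministic brokers. The third is to determine the deterministic price for additive buyers with correlated values, since the buyer in Theorem \ref{thm:lower} has complementarities.

\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The buyer's types will have colors, and at each cost vector only the types of one color can receive the bundles meant for them. A type is profitable if her color matches certain low costs. Higher types need those same items whatever they cost, and this prevents the color from responding to the costs.

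\medskip\noindent{\bf Items and bundles.}
Take a complete binary tree of depth $\ell$, with leaves $1,\dots,T=2^\ell$ from left to right. For $1\le k<T$, let node $k$ be the lowest common ancestor of leaves $k$ and $k+1$. Thus an ancestor $k$ of leaf $t$ satisfies $k<t$ exactly when $t$ is in its right subtree. Let $g$ be the least multiple of $4$ with $g\ge128\ln(2T)$. Each node $k$ has its own group $M_k$ of $g$ items. There are also $2gT$ \emph{token} items.

A \emph{color} $\chi$ selects a subset $\chi_k\subset M_k$ of size $g/4$ for every node $k$. Number the pairs $(t,\chi)$ of a leaf and a color as $u=1,\dots,U$, in non-decreasing order of $t$. Since $U\le2^{gT}$, we can give each $u$ a different set of exactly $gT$ tokens. The \emph{bundle} $S_u$ of $u=(t,\chi)$ consists of
\begin{itemize}
\item the tokens of $u$,
\item the whole group $M_k$ for each ancestor $k<t$ of leaf $t$, and
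\item the set $\chi_k$ for each ancestor $k\ge t$ of leaf $t$.
\end{itemize}
Because of the tokens, no bundle contains another.

\medskip\noindent{\bf Values.}
Let $Q$ be large, and let $\Gamma$ be sufficiently large given $Q$. Below, $o(1)$ refers to $Q\to\infty$. Put $\tau_u=Q^u$, and let $\delta_k$ be the largest $\tau_u$ among pairs with leaf $k$.

Token sellers have value $\Gamma$. A seller in $M_k$ is \emph{low}, with value $\Gamma$, or \emph{high}, with value $\Gamma+\delta_k/2$, each with probability $1/2$. Her virtual cost is $\Gamma$ or $\Gamma+\delta_k$, respectively. The \emph{surcharge} of a set $S$ is $c(S)-\Gamma|S|$.

The buyer has type $u\in\{1,\dots,U\}$ with probability $1/\tau_u$. This type \emph{accepts} her own bundle $S_u$, with value $\Gamma|S_u|+\tau_u$. She also accepts every $S_r$ such that $r<u$ and the color of $r$ differs from hers, with value
\[
\Gamma|S_r|+(3-r/U^2)\,\tau_u .
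\]
With the remaining probability, at least $1/2$, she has type $0$, which accepts every $S_r$ with value $\Gamma|S_r|$. The value of an arbitrary set is the largest value of an accepted bundle inside it, or $0$ if there is none.

\begin{lemma}\label{lem:dbench}
In this market, $\PC^d\ge T/4$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, with probability at least $1-Te^{-g/8}\ge1/2$ every group has at least $g/4$ low items. In that case choose a color $\chi$ that selects only low items. Offer each of the $T$ bundles $S_u$ of that color at price $\Gamma|S_u|+\tau_u$.

For $u=(t,\chi)$, the high items of $S_u$ lie in groups $k<t$. Its surcharge is therefore at most $m\tau_u/Q\le\tau_u/2$. Type $u$ accepts no other offered bundle, and we let her buy $S_u$. Each of these $T$ types contributes at least $1/2$, and the other types cause no loss.
\end{proof}

\begin{lemma}\label{lem:dopt}
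In this market, $\OPT^d\le16\ell+13$.
\end{lemma}

\begin{proof}
Take a deterministic DSIC and IR mechanism with nonnegative profit. At cost vector $c$, let $\hat p_u$ be the payment of type $u$ minus $\Gamma$ times the number of items the broker buys. By Lemma \ref{lem:red}(a), $\PFT$ is at most the expectation of $\hat p_u$ minus the surcharge of the items bought.

\emph{Step 1: there is no waste, and subsidies are negligible.}
IR gives $\hat p_0\le0$ and $\hat p_u\le3\tau_u$ for $u\ge1$. Hence $\bE[(-\hat p_u)^+]\le\bE[\hat p_u^{\,+}]\le3U$.

Suppose that at some profile the broker buys a nonempty set that is not an accepted bundle handed in full to the buyer. Then $\hat p_u\le3\tau_U-\Gamma$ there. The probabilities do not depend on $\Gamma$, so this is impossible for large $\Gamma$. Thus the buyer always receives nothing or an accepted bundle, and the broker buys exactly what the buyer receives. Type $0$ gets utility $-\hat p_u$ by reporting $u$, so $\hat p_u\ge\hat p_0\ge-6U2^m$. In particular $\hat p_u/\tau_u\ge-o(1)$ for $u\ge1$.

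\emph{Step 2: the allocation at one cost vector.}
Call a type $u\ge1$ \emph{loyal} if she receives $S_u$, and \emph{stray} if she receives another bundle.

Suppose a type $u_0\ge1$ receives $S_r$, and a type $u>u_0$ has a color different from that of $r$. Then $r\le u_0<u$, so $u$ accepts $S_r$. Reporting $u_0$ gives her utility at least $(3-r/U^2-o(1))\tau_u$. By Step 1 she gets at most $(1+o(1))\tau_u$ from her own bundle or from nothing, and at most $(3-r'/U^2+o(1))\tau_u$ from another bundle $S_{r'}$. So for large $Q$,
\begin{equation}\label{eq:envy}
u\text{ is stray, her bundle $S_{r'}$ has $r'\le r$, and }\ \hat p_u/\tau_u\le1/U+o(1).
\end{equation}

Let $a$ be the least positive type that receives a bundle, and let $\chi(c)$ be that bundle's color. Let $b$ be the least positive type that receives a bundle of another color. If $a$ or $b$ does not exist, the statements about it are void. By \eqref{eq:envy}, all loyal types have color $\chi(c)$.

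Moreover, \eqref{eq:envy} applies to every stray type $u\notin\{a,b\}$. If her color is not $\chi(c)$, take $u_0=a$. Otherwise her bundle has another color, so $b<u$ and we take $u_0=b$. It follows that, whether or not $u\in\{a,b\}$,
\begin{equation}\label{eq:between}
\text{if a stray type $u$ receives $S_r$, then } r\le a\le u\ \text{ or }\ r\le b\le u .
\end{equation}

We now add up the types' contributions to the profit at $c$, weighted by their probabilities. Types $a$ and $b$ contribute at most $3$ each. The other stray types contribute at most $2$ in total, by \eqref{eq:envy}. Type $0$ and the types who receive nothing contribute at most $0$. A loyal type $(t,\chi)$ contributes at most $1$. She contributes at most $0$ if $\chi_k$ contains a high item for some ancestor $k\ge t$.

Call node $k$ \emph{busy} at $c$ if the leaf of some loyal type is in its right subtree and all items of $\chi_k(c)$ are low. The loyal types with a positive contribution have distinct leaves. For any two consecutive such leaves $t<t'$, their lowest common ancestor $k$ is busy and satisfies $t\le k<t'$. These nodes are distinct, so
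\begin{equation}\label{eq:busy}
\PFT\le9+\sum_k\Pr[k\text{ is busy}].
\end{equation}

\emph{Step 3: few nodes are busy.}
Call $k$ \emph{exposed} at $c$ if it is an ancestor of the leaf of $a$ or of $b$. At most $2\ell$ nodes are exposed at any $c$.

Suppose $k$ is busy at $c$, and let $u$ be a loyal type with her leaf in its right subtree. Let $j\in M_k$ be high, so that $j\notin\chi_k(c)$. Let $c'$ be obtained from $c$ by making $j$ low. Since $j\in S_u$, Lemma \ref{lem:red}(a) and Step 1 imply that $u$ receives $j$ at $c'$ as well. There are two cases.
\begin{itemize}
\item If $u$ is loyal at $c'$, then $\chi(c')=\chi(c)$ and $k$ is busy at $c'$. Item $j$ is then a low item of $M_k\setminus\chi_k(c')$.
\item If $u$ is stray at $c'$, with bundle $S_r\ni j$, then $k$ is an ancestor of the leaves of both $r$ and $u$. The leaves below $k$ form an interval, so $k$ is exposed at $c'$ by \eqref{eq:between}.
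\end{itemize}
The map $(c,j)\mapsto(c',j)$ is injective, and all cost vectors are equally likely. Let $\lambda$ be the number of low items in $M_k$. Counting the pairs gives
\[
\bE\big[(g-\lambda)\,\bI[k\text{ is busy}]\big]\le\bE\big[(\lambda-g/4)\,\bI[k\text{ is busy}]\big]+g\Pr[k\text{ is exposed}].
\]
We have $5g/4-2\lambda\ge g/8-g\,\bI[\lambda>9g/16]$. Also $\Pr[\lambda>9g/16]\le e^{-g/128}\le1/(2T)$, by Hoeffding's inequality. Hence
\[
\Pr[k\text{ is busy}]\le8\Pr[k\text{ is exposed}]+4/T .
\]
The sum over $k$ is at most $16\ell+4$, and \eqref{eq:busy} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The construction uses $\Theta(T\ell)$ items. Given $m$, take the largest $\ell$ that fits, and add unused tokens to reach exactly $m$ items. Then $\ell=\Theta(\log m)$ and $T=\Theta(m/\log m)$. We have $\OPT^d>0$ by Lemma \ref{lem:dbench} and Theorem \ref{thm:upper}. By Lemmas \ref{lem:dbench} and \ref{lem:dopt},
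\[
\frac{\PC^d}{\OPT^d}\ge\frac{T}{64\ell+52}=\Omega\Big(\frac{m}{\log^2m}\Big).\qedhere
\]
\end{proof}

\end{document}
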